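\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcounter{remark}
\newenvironment{remark}{\refstepcounter{remark}\par\medskip\noindent{\bf Remark\ \theremark}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}

\title{A Short Proof of the $\epsilon$-Nash Property for Lipschitz
Equilibria of Discretized Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of de Frutos, Gat\'on and Novo on
discounted $N$-player differential games with bounded Lipschitz data:
uniformly Lipschitz Nash equilibria of the discretized game are
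$\epsilon$-Nash equilibria of the differential game, with respect to
uniformly Lipschitz deviations, once the discretization is fine enough.
One estimate covers both the discrete-time scheme and the fully discrete
scheme on shape-regular meshes, with no relation between the time step $h$
and the mesh size $k$. It gives $\epsilon=O(h^\gamma)$ and
$\epsilon=O((h+\sqrt k)^\gamma)$, respectively, where $\gamma>0$ for every
discount rate and $\gamma=1$ for large ones. An example shows that $\sqrt k$
cannot be replaced by $k$.
\end{abstract}

\section{Introduction}

Feedback Nash equilibria of differential games are seldom known in closed
form. A common way to compute them is the semi-Lagrangian method of optimal
control \cite{Bardi}. The dynamics is replaced by Euler's scheme with step
$h$, and the resulting Bellman equations are solved by interpolation on a mesh
of size $k$. One then wants to know how much a player can gain, in the
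original game, by leaving the computed strategy.

The main result of de Frutos, Gat\'on and Novo
\cite[Theorems 3 and 6]{FGN} is that, for bounded Lipschitz data and uniformly
Lipschitz strategies, this gain tends to zero with the discretization
parameters. In discrete time they cut the payoff at a finite horizon and bound
four error terms. A second computation gives a rate when the discount is
large. For the fully discrete scheme they add two auxiliary functionals, a
verification theorem and two more consistency results, whose proofs rely on
\cite{FN}. We know of no other proof.

Our objective is to derive both theorems, with rates, from one estimate. The
discrete discount factor is $1-\rho h$. We place the $n$-th iterate at time
$n\tau$, where $e^{-\rho\tau}=1-\rho h$, instead of at time $nh$. The discrete
payoff is then \emph{exactly} the continuous payoff integral along a step
path, so the error is a single integral. This integral needs no truncation,
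because a bounded Lipschitz function is H\"older continuous of every exponent
$\gamma\le1$. Interpolation on a mesh amounts to rounding the Euler iterates
at random, and the same estimate absorbs the rounding errors. No auxiliary
game is needed, and the only outside tool is Gronwall's lemma.

The ingredients have precedents. The comparison of Euler and exact
trajectories, and the passage from consistency to the Nash inequality, are as
in \cite{FGN}, which builds on \cite[Chapter VI]{Bardi}. The ratio $\tau/h$
appears in \cite{FGN} too, in a bound for the discrepancy between the two
discounts; here it removes that discrepancy. Lowering the H\"older exponent to
compensate for a small discount is classical \cite{CDI},
\cite[Chapter III]{Bardi}. Reading interpolation weights as transition
probabilities belongs to the Markov chain approximation method \cite{KD}; see
\cite{AL} for its use with a semi-Lagrangian scheme, and \cite{Kushner},
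\cite{Averboukh} for approximate equilibria obtained from Markov chains in
other classes of nonzero-sum games. Our treatment of the rounding errors, by
orthogonality and Gronwall's lemma, follows the analysis of the upwind scheme
by Delarue and Lagouti\`ere \cite[Section 3.3]{DL}.

We make explicit three points in the statements of \cite{FGN}.
\begin{enumerate}
\item Uniformity over an unbounded state space uses the boundedness of the
dynamics. This is a standing assumption of \cite{FGN}, although Theorem 3
there does not repeat it. Without it we prove uniformity on bounded sets.
\item A ``regular triangulation'' is understood in the finite element sense
\cite{Ciarlet}, that is, as shape-regular.
\item The threshold for $h$, like the one for $k$, depends on a bound for the
Lipschitz constant of the discrete equilibrium.
\end{enumerate}
In each case an example shows that the result is false under the stronger
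reading. We do not recover the supplementary rate $O(h+k)$ of
\cite[Theorem 7]{FGN}. One of the examples shows that this rate fails in
general, and that the verification theorem \cite[Theorem 5]{FGN} fails with
it. We prove $O(h+\sqrt k)$ instead, for large discount rates.

Section 2 fixes the notation. Section 3 contains the estimate and the
discrete-time theorem, and Section 4 the fully discrete theorem. The examples,
which the proofs do not use, are in Section 5. Section 6 concludes.

\section{Model problem and preliminaries}

The setting is that of \cite{FGN}. Let $\V\subseteq\R^\nu$ be an open domain,
let $\U_1,\dots,\U_N\subset\R^m$ be compact, and let $\rho>0$. Write
$u=(u_1,\dots,u_N)=(u_i,u_{-i})$ for a point of
$\U=\U_1\times\dots\times\U_N$. The dynamics $g:\V\times\U\to\R^\nu$ and the
running payoffs $f_i:\V\times\U\to\R$ are subject to the following
hypotheses, for all values of the arguments and with positive constants.
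\begin{enumerate}
\item[H1] $|g(x,u)-g(x',u')|\le L_g\bigl(|x-x'|+\sum_j|u_j-u_j'|\bigr)$.
\item[H2] $|f_i(x,u)-f_i(x',u')|\le L_i\bigl(|x-x'|+\sum_j|u_j-u_j'|\bigr)$.
\item[H3] $|f_i(x,u)|\le M_f$.
\item[H4] $|g(x,u)|\le M_g$.
\end{enumerate}
Put $M(x)=\max_{u\in\U}|g(x,u)|$. This function is bounded on bounded sets by
H1, and on all of $\V$ under H4.

Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$ be the set of
admissible profiles $\varphi=(\varphi_1,\dots,\varphi_N)$ of measurable
feedback strategies $\varphi_j:\V\to\U_j$. With $\beta_h=1-\rho h$, the
payoffs of player $i$ in continuous and in discrete time are
\begin{align}
W_i(\varphi,x)&=\int_0^\infty e^{-\rho t}f_i\bigl(y(t),\varphi(y(t))\bigr)\,dt,
&\dot y&=g(y,\varphi(y)),\label{continuous}\\
W_{i,h}(\varphi,x)&=h\sum_{n=0}^\infty\beta_h^nf_i\bigl(x_n,\varphi(x_n)\bigr),
&x_{n+1}&=x_n+hg(x_n,\varphi(x_n)),\label{discrete}
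\end{align}
where $y(0)=x_0=x$. Admissibility requires that both trajectories be uniquely
defined for all times and remain in $\V$.

\begin{definition}
A profile $\phi^h\in\mathcal U$ is a Markov Nash equilibrium of the
discrete-time game if
\begin{equation}\label{nash}
V_{i,h}(x):=W_{i,h}(\phi^h,x)\ge W_{i,h}(\psi_i,\phi^h_{-i},x)
\end{equation}
for all $i$, all $\psi_i\in\mathcal U_i$ and all $x\in\V$.
\end{definition}

As in \cite{FGN}, we fix $L_s>0$ and consider strategies with
\begin{equation}\label{lip}
|\varphi_j(z)-\varphi_j(z')|\le L_s|z-z'|.
\end{equation}
We also fix an exponent $\gamma$ such that
\begin{equation}\label{gamma}
0<\gamma\le1,\qquad \gamma L<\rho,\qquad\text{where } L=L_g(1+NL_s).
\end{equation}
Such an exponent always exists, and $\gamma=1$ is allowed when $\rho>L$.
Throughout, $0<h\le1/(2\rho)$, and $C$ denotes constants that depend only on
$\rho$, $N$, $L_s$, $\gamma$ and the constants in H1--H3.

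We use Gronwall's lemma in the following form. If $r$ and $a$ are measurable
and locally bounded, $\lambda\ge0$, and $r(t)\le a(t)+\lambda\int_0^tr(s)\,ds$
for all $t\ge0$, then
$r(t)\le a(t)+\lambda\int_0^te^{\lambda(t-s)}a(s)\,ds$.

\section{Discrete-time approximation analysis}

Given a profile $\varphi$ and a player $i$, write $G(z)=g(z,\varphi(z))$ and
$F(z)=f_i(z,\varphi(z))$. For a random vector $Y$, let
$\|Y\|=(\E|Y|^2)^{1/2}$. The next proposition allows for a tolerance $\kappa$,
which is needed only in Section 4. When $\kappa=0$ nothing is random, and
$X_n$ is the Euler iterate $x_n$.

\begin{proposition}\label{main}
Assume H1--H3 and let $\kappa\ge0$. Let $\varphi$ be a profile on a set
$D\subseteq\V$ whose trajectory $y$ from $x$ remains in $D$, and such that
\begin{equation}\label{almostlip}
|\varphi_j(z)-\varphi_j(z')|\le L_s(|z-z'|+\kappa),\qquad z,z'\in D,\quad
j=1,\dots,N.
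\end{equation}
Let $X_0,X_1,\dots$ be random points of $D$, each with finitely many values,
such that
\begin{equation}\label{almosteuler}
\Bigl\|X_n-x-h\sum_{l<n}G(X_l)\Bigr\|\le\kappa\sqrt{1+nh},\qquad n\ge0.
\end{equation}
Then
\[
\Bigl|W_i(\varphi,x)-h\sum_{n=0}^\infty\beta_h^n\,\E F(X_n)\Bigr|
\le C\delta^\gamma,\qquad \delta=hM(x)+\kappa.
\]
\end{proposition}

\begin{proof}
Define $\tau$ by $e^{-\rho\tau}=\beta_h$, and let $X(t)=X_n$ for
$n\tau\le t<(n+1)\tau$. Since
$\int_{n\tau}^{(n+1)\tau}e^{-\rho t}dt=h\beta_h^n$, the difference to be
estimated equals
\begin{equation}\label{exact}
\int_0^\infty e^{-\rho t}\,\E\bigl[F(y(t))-F(X(t))\bigr]\,dt.
\end{equation}
Also, $h=\int_0^\tau e^{-\rho t}dt$ lies between $\beta_h\tau$ and $\tau$, so
$0\le1-h/\tau\le\rho h$ and $\tau\le2h$.

Let $r(t)=\|y(t)-X(t)\|+\kappa$. By H1 and \eqref{almostlip},
$\|G(y)-G(X)\|\le Lr$. By H1 again,
$|\dot y(t)|\le M(x)+L_g\int_0^t|\dot y|\,ds$, so
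$|\dot y(t)|\le M(x)e^{L_gt}$. For $n\tau\le t<(n+1)\tau$ we have
\[
y(t)-x-h\sum_{l<n}G(X_l)
=\frac h\tau\int_0^{n\tau}\!\bigl(G(y)-G(X)\bigr)ds
+\Bigl(1-\frac h\tau\Bigr)\int_0^{n\tau}\!\dot y\,ds+\int_{n\tau}^t\!\dot y\,ds.
\]
Together with \eqref{almosteuler}, this gives
\[
r(t)\le L\int_0^tr(s)\,ds+(\rho t+2)\,hM(x)e^{L_gt}
+\kappa\bigl(1+\sqrt{1+t}\,\bigr).
\]
As $L_g<L$, Gronwall's lemma yields $r(t)\le C\delta e^{Lt}$. By H2, H3 and
\eqref{almostlip},
\[
\E\bigl|F(y(t))-F(X(t))\bigr|\le C\min\{1,r(t)\}\le Cr(t)^\gamma
\le C\delta^\gamma e^{\gamma Lt}.
\]
Insert this in \eqref{exact} and use $\gamma L<\rho$.
\end{proof}

The discrete-time theorem \cite[Theorem 3]{FGN} follows at once.

\begin{theorem}\label{semi}
Assume H1--H3. Let $\phi^h$ be a Markov Nash equilibrium of the discrete-time
game that satisfies \eqref{lip}. For every $i$, every $x\in\V$ and every
$\psi_i\in\mathcal U_i$ that satisfies \eqref{lip},
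\begin{gather*}
|V_{i,h}(x)-W_i(\phi^h,x)|\le C(hM(x))^\gamma,\\
W_i(\phi^h,x)\ge W_i(\psi_i,\phi^h_{-i},x)-C(hM(x))^\gamma.
\end{gather*}
In particular, given $\epsilon>0$, there is $h_0>0$ such that
\[
W_i(\phi^h,x)\ge W_i(\psi_i,\phi^h_{-i},x)-\epsilon\qquad\text{for }h\le h_0.
\]
Under H4, one $h_0$ serves for all such $\phi^h$, $i$, $\psi_i$ and all
$x\in\V$. Without H4, the same holds for $x$ in any given bounded subset of
$\V$.
\end{theorem}

\begin{proof}
Proposition \ref{main} with $\kappa=0$ gives
$|W_i-W_{i,h}|\le\eta:=C(hM(x))^\gamma$ at $x$, for both profiles $\phi^h$ and
$(\psi_i,\phi^h_{-i})$. Hence, by \eqref{nash},
\[
W_i(\psi_i,\phi^h_{-i},x)\le W_{i,h}(\psi_i,\phi^h_{-i},x)+\eta
\le V_{i,h}(x)+\eta\le W_i(\phi^h,x)+2\eta.
\]
\end{proof}

\begin{remark}
For $\rho>L$ and $\gamma=1$, Theorem \ref{semi} gives under H4 the rate $O(h)$
of \cite[Theorem 4]{FGN}. Without H4 it gives that rate at each $x$, for which
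\cite[Proposition 2]{FGN} asks that $\rho>L+K$, with $K$ a growth constant of
$g$. (Theorem 4 of \cite{FGN} is deduced from that proposition but prints the
condition as $\rho>L_g+K$. We take this for a misprint and do not claim first
order under it.)
\end{remark}

\section{Fully discrete case}

Let $\Omega$ be a bounded polyhedron with $\overline\Omega\subset\V$. As in
\cite{FGN}, suppose that for some $h_*>0$
\begin{equation}\label{invariance}
z+sg(z,u)\in\overline\Omega,\qquad z\in\overline\Omega,\quad u\in\U,\quad
0\le s\le h_*.
\end{equation}
Take a conforming triangulation of $\overline\Omega$ with nodes $x^j$ and
largest diameter $k\le1$. It is assumed regular: each simplex $S$ contains a
ball of diameter $(\operatorname{diam}S)/\sigma$, with $\sigma$ fixed. In this
section $C$ may also depend on $\sigma$, $\nu$ and $M_g$.

Let $\mu_j$ be the continuous piecewise affine function equal to $1$ at $x^j$
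and to $0$ at the other nodes. The numbers $\mu_j(z)$ are the barycentric
coordinates of $z$. They are nonnegative, they vanish when $|x^j-z|>k$, and
\[
\sum_j\mu_j(z)=1,\qquad\sum_j\mu_j(z)x^j=z.
\]
We write $I_kw=\sum_jw(x^j)\mu_j$ for the interpolant of a function $w$.

\begin{definition}\label{fulldef}
A fully discrete equilibrium consists of functions $V_{i,h,k}=I_kV_{i,h,k}$
and controls $\phi_i^j\in\U_i$ such that, for all $i$ and $j$,
\begin{equation}\label{bellman}
V_{i,h,k}(x^j)=\max_{u_i\in\U_i}\Bigl\{hf_i(x^j,u_i,\phi_{-i}^j)
+\beta_hV_{i,h,k}\bigl(x^j+hg(x^j,u_i,\phi_{-i}^j)\bigr)\Bigr\},
\end{equation}
with the maximum attained at $\phi_i^j$. Its strategies and its discrete
Lipschitz constant are
\[
\phi_i^{h,k}=\sum_j\phi_i^j\mu_j,\qquad
L_d=\max_i\max_{j\ne l}\frac{|\phi_i^j-\phi_i^l|}{|x^j-x^l|}.
\]
\end{definition}

As in \cite{FGN}, it is understood that the payoffs below are defined: the
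strategy $\phi_i^{h,k}$ takes values in $\U_i$, which is automatic for convex
$\U_i$, and the trajectories remain in $\overline\Omega$, where $\phi^{h,k}$
is given. We may suppose that $L_d\le L_s$, since increasing $L_s$ only
enlarges the class of deviations; $L$ and $\gamma$ in \eqref{gamma} then refer
to the increased value. The next theorem therefore contains
\cite[Theorem 6]{FGN}.

\begin{theorem}\label{full}
Assume H1--H4, \eqref{invariance} and $h\le h_*$. Consider a fully discrete
equilibrium with $L_d\le L_s$ on a regular triangulation. For every $i$, every
$x\in\overline\Omega$ and every $\psi_i\in\mathcal U_i$ that satisfies
\eqref{lip},
\begin{gather*}
|V_{i,h,k}(x)-W_i(\phi^{h,k},x)|\le C(h+\sqrt k)^\gamma,\\
W_i(\phi^{h,k},x)\ge W_i(\psi_i,\phi^{h,k}_{-i},x)-C(h+\sqrt k)^\gamma.
\end{gather*}
In particular, given $\epsilon>0$, there are $h_0,k_0>0$ such that no such
deviation gains more than $\epsilon$, from any $x\in\overline\Omega$, when
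$h\le h_0$ and $k\le k_0$.
\end{theorem}

\begin{proof}
Let $\varphi$ be either $\phi^{h,k}$ or $(\psi_i,\phi^{h,k}_{-i})$, and write
$V=V_{i,h,k}$. We run Euler's scheme with random rounding to the nodes. Start
from $Z_0=x$. Given the past, choose $X_n=x^j$ with probability $\mu_j(Z_n)$,
and put $Z_{n+1}=X_n+hG(X_n)$. Since $V=I_kV$, equation \eqref{bellman} gives
\[
\E V(Z_n)=\E V(X_n)\ge h\,\E F(X_n)+\beta_h\,\E V(Z_{n+1}),
\]
with equality if $\varphi=\phi^{h,k}$. As $V$ is bounded, iteration yields
\begin{equation}\label{iterated}
V(x)\ge h\sum_{n=0}^\infty\beta_h^n\,\E F(X_n),\qquad
\text{with equality if }\varphi=\phi^{h,k}.
\end{equation}

We now check the hypotheses of Proposition \ref{main} on $D=\overline\Omega$.
The error made in rounding a point $z$ has mean zero and variance
$v(z)=\sum_j\mu_j(z)|x^j-z|^2\le k^2$. On a simplex $S$ we have
$|\nabla\mu_j|\le\sigma/\operatorname{diam}S$, because $0\le\mu_j\le1$ on the
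ball contained in $S$. Since $\sum_j\mu_j(z)(x^j-z)=0$, it follows that on $S$
\[
|\nabla v(z)|=\Bigl|\sum_{x^j\in S}|x^j-z|^2\,\nabla\mu_j\Bigr|
\le(\nu+1)\sigma k.
\]
The function $v$ is continuous and vanishes at the node $X_n$. The segment
from $X_n$ to $Z_{n+1}$ has length at most $hM_g$ and lies in
$\overline\Omega$ by \eqref{invariance}. Hence $v(Z_{n+1})\le ckh$, with
$c=(\nu+1)\sigma M_g$. The rounding errors $X_l-Z_l$ have mean zero given the
past, so they are orthogonal, and
\[
\Bigl\|X_n-x-h\sum_{l<n}G(X_l)\Bigr\|^2
=\Bigl\|\sum_{l=0}^n(X_l-Z_l)\Bigr\|^2
=\sum_{l=0}^n\E v(Z_l)\le k^2+cknh.
\]
Moreover, for every player $p$,
\[
|\phi_p^{h,k}(z)-\phi_p^{h,k}(z')|
\le\sum_{j,l}\mu_j(z)\mu_l(z')|\phi_p^j-\phi_p^l|\le L_d(|z-z'|+2k).
\]
Thus \eqref{almostlip} and \eqref{almosteuler} hold with
$\kappa=2k+\sqrt{ck}$. With $\eta=C(h+\sqrt k)^\gamma$, Proposition \ref{main}
and \eqref{iterated} give
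\[
|V(x)-W_i(\phi^{h,k},x)|\le\eta,\qquad
W_i(\psi_i,\phi^{h,k}_{-i},x)\le V(x)+\eta,
\]
and the theorem follows.
\end{proof}

\section{Examples}

The following examples justify the claims made in the Introduction. In the
first two, $x_1,x_2,x_3$ denote coordinates of the state.

\subsection{The order in $k$ and the shape of the mesh}

Take $N=2$, $\rho=4$, $\V=(-2,2)^2$, $\Omega=(-1,1)^2$, $\U_1=[0,1]$ and
$\U_2=[-1,1]$. With $\chi(x)=\operatorname{dist}(x,\R^2\setminus\Omega)$, let
\[
g=(u_1\chi(x),0),\qquad f_1=u_2\bigl(1+u_1\chi(x)\bigr),\qquad f_2=0.
\]
Then H1--H4 and \eqref{invariance} hold with $L_g=h_*=1$. For $L_s=1$ we have
$L=3<\rho$.

Let $1/a$ be a large integer, and let $h=a$ or $h=a^2$. Triangulate each strip
$ph\le x_1\le(p+1)h$ of $\overline\Omega$, $p\in\mathbb Z$, by the zigzag line
through its points $(p'h,qa)$ with $p',q\in\mathbb Z$ and $p'+q$ even. Then
$k=2a$, the origin is a node, and each interior node $x$ forms a triangle with
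the nodes $x+(h,\pm a)$. Define $\omega\in(0,\pi/(2a))$ and $w$ by
\[
1-\cos\omega a=4h/\beta_h,\qquad w(x)=\omega^{-1}\cos\omega x_2.
\]
As $a\to0$ we have $\omega^{-1}\sim a/\sqrt{8h}$. So $|w|\le1$ for small $a$,
and $w$ is $1$-Lipschitz.

At an interior node, $x+hg$ has barycentric coordinates $1-u_1\chi$,
$u_1\chi/2$, $u_1\chi/2$ in the triangle just described. At a boundary node,
$\chi=0$. In both cases $I_kw(x+hg)=w(x)(1-4hu_1\chi/\beta_h)$, and therefore
\[
hw(x)(1+u_1\chi)+\tfrac14\beta_hI_kw(x+hg)=\tfrac14w(x)
\qquad\text{for all }u_1\in\U_1.
\]
Hence $V_{1,h,k}=I_kw/4$, $V_{2,h,k}=0$, $\phi_1^{h,k}=0$, $\phi_2^{h,k}=I_kw$
is a fully discrete equilibrium with $L_d\le1$.

From the origin, player 1 earns $1/(4\omega)$ in the differential game. The
deviation $\psi_1=1$ produces the trajectory $(1-e^{-t},0)$, along which
$\chi=e^{-t}$ and $I_kw\ge\omega^{-1}\cos\omega a$. Its gain is at least
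\[
\frac1\omega\Bigl(\bigl(\tfrac14+\tfrac15\bigr)\cos\omega a-\tfrac14\Bigr)
\sim\frac{a}{5\sqrt{8h}}.
\]

For $h=a$ all triangles are right isosceles, and the gain is at least a
positive multiple of $\sqrt k$. So the term $\sqrt k$ in Theorem \ref{full} is
sharp for $\gamma=1$, and the bound $C(h+k)$ of \cite[Theorem 7]{FGN} does not
hold. For $h=a^2$ the triangles degenerate and the gain does not tend to zero.
So a conforming mesh with no condition on its shape is not enough.

The auxiliary game of \cite[Definition 5]{FGN} is \eqref{discrete} with $F$
and $G$ replaced by $I_kF$ and $I_kG$. There too the deviation $\psi_1=1$
moves along the axis $x_2=0$, and its $n$-th running payoff is at least
$\omega^{-1}\cos(\omega a)\max\{1,2-nh-k\}$, against $\omega^{-1}$ for
$\phi_1^{h,k}$. It is therefore profitable for small $a$, contrary to
\cite[Theorem 5]{FGN}.

\subsection{Unbounded dynamics}

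Take one player (passive players may be added), $\rho=1$,
$\V=\R^2\times(-2,2)$, $\U_1=[-1,1]$, and
\[
g=(x_2,\,0,\,u-x_3),\qquad f_1=x_3\cos x_1-u^2/2.
\]
Then H1--H3 hold and H4 does not. Solving the linear recursion for the third
coordinate shows that the discrete payoff of a control sequence $(u_n)$ is, up
to a term independent of the controls,
$h\sum_n\beta_h^n(u_np_n-u_n^2/2)$. Here $p_n$ is the value at the $n$-th
state of
\[
\phi^h(x)=h\sum_{l\ge1}\beta_h^{2l-1}\cos(x_1+lhx_2),
\]
and it does not depend on the controls. We have
\[
h\sum_{l\ge1}\beta_h^{2l-1}=\frac{\beta_h}{1+\beta_h}\le\frac12,\qquad
h^2\sum_{l\ge1}l\beta_h^{2l-1}=\frac{\beta_h}{(1+\beta_h)^2}\le\frac14.
\]
So $\phi^h$ takes values in $\U_1$, is optimal, and satisfies \eqref{lip} with
$L_s=1$.

In continuous time, starting from $x=(0,2\pi/h,0)$, this strategy produces the
control $\beta_h(1+\beta_h)^{-1}\cos(2\pi t/h)$. The third coordinate is then
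$O(h)$ uniformly in $t$, and the payoff tends to $-1/16$ as $h\to0$. The
strategy $\psi_1=0$ earns $0$. Thus, without H4, no $h_0$ in Theorem
\ref{semi} serves for all $x\in\V$.

\subsection{Dependence of $h_0$ on $L_d$}

Take $N=2$, $\rho=1$, $\V=(-1,2)$, $\Omega=(0,1)$, $\U_1=\{0,1\}$,
$\U_2=[0,1]$, and
\[
g=-u_1x,\qquad f_1=u_2,\qquad f_2=0.
\]
Let $h=1/P$ for an integer $P\ge2$. Put $w(x)=\sin^2(\pi\log x/\log\beta_h)$
on $[\beta_h^P,1]$ and $w=0$ on $[0,\beta_h^P]$. For an integer $q\ge P$, use
the nodes $0$ and $\beta_h^{j/q}$, $0\le j\le q^2$. At each node,
$I_kw(\beta_hx)=w(\beta_hx)\le w(x)$. Hence $V_{1,h,k}=\phi_2^{h,k}=I_kw$,
$V_{2,h,k}=\phi_1^{h,k}=0$ is a fully discrete equilibrium. As $q\to\infty$
with $h$ fixed, $k\to0$, while $L_d$ stays below the Lipschitz constant of
$w$.

From $x=\beta_h$, player 1 earns $0$, whereas the deviation $\psi_1=1$ earns
$\beta_h^{-1}\int_0^{\beta_h}I_kw\,dx$. This tends to $(1-e^{-1})/2$ if we let
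first $q\to\infty$ and then $h\to0$. So $h_0$ cannot be chosen independently
of the bound for $L_d$, however small $k_0$ is taken in terms of that bound.

\section{Concluding remarks}

For bounded Lipschitz data and uniformly Lipschitz strategies, the
$\epsilon$-Nash property of both schemes follows from the identity
\eqref{exact} and an error bound for Euler's method. The argument gives an
algebraic rate for every $\rho>0$. A regular mesh enters through the variance
of a rounding error, which is of order $kh$ per step and accounts for the term
$\sqrt k$. As in \cite{FGN}, the existence of discrete equilibria with bounded
Lipschitz constants is a hypothesis, and we have not addressed it.

\end{document}
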